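\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Instance-Optimal Kernel Tests of Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equivalence test declares two distributions close by rejecting the hypothesis that their discrepancy is at least a given margin. For the kernel Stein discrepancy and the maximum mean discrepancy, Liu and Gandy (2026) gave tests that are consistent and have pointwise asymptotic level $\alpha$. For bounded kernels, we construct a test that has level $\alpha$ in finite samples, uniformly over the null set and the margin, and whose power is optimal at each distribution. The margin it certifies is within a universal constant of the smallest margin that any valid test can certify, even a test designed for that distribution. Under a condition that makes the underlying U-statistic asymptotically normal, and which covers degenerate high-dimensional problems, the test attains the asymptotic power envelope exactly. For a fixed kernel it asymptotically rejects whenever the bootstrapped test of Liu and Gandy does, and in high dimensions it can need fewer observations by an unbounded factor. The lower bounds come from writing the exponential tilt by a U-statistic as a mixture of product measures.
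\end{abstract}

\section{Introduction}

Let $Q$ be the distribution of the observed data. Let $P$ be a nominal distribution, known through its score function (\emph{one-sample} testing) or through a second sample (\emph{two-sample} testing). To conclude that $Q$ and $P$ are close, one chooses a discrepancy $D$ and a margin $\theta>0$, and tests
\begin{equation}\label{eq:hyp}
H_0:\ D(Q,P)\ge\theta\qquad\text{against}\qquad H_1:\ D(Q,P)<\theta .
\end{equation}

\citet{LG} take $D$ to be the kernel Stein discrepancy (KSD) or the maximum mean discrepancy (MMD). Their main theorems fix the kernel, the distributions and the margin. They show that the rejection probability of a bootstrapped test tends to $0$ if $D>\theta$, to some $a\le\alpha$ if $D=\theta$, and to $1$ if $D<\theta$. Their normal tests, which extend that of \citet{CMZ}, have $a=\alpha$, but exceed the nominal level in experiments with small margins. As the authors point out, these guarantees are not uniform over the null set. The theorems also leave open how much power a valid test can have, and how small a margin it can certify.

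We answer these questions with one test, called \emph{E-Opt}, which covers both settings. Our contributions are listed below and compared with earlier work in Table~\ref{tab}.
\begin{enumerate}
\item For bounded kernels, E-Opt has level $\alpha$ in finite samples, over the whole null set and for all margins at once (Theorem~\ref{thm:main}). A truncated version handles unbounded kernels (Corollary~\ref{cor:unb}).
\item We determine the smallest margin that a level-$\alpha$ test can certify, up to universal constants, for every bounded kernel and every distribution. The dependence on $\alpha$ and on both sample sizes is included. E-Opt attains this margin without knowing the distribution (Theorem~\ref{thm:margin}).
\item In the normal regime, degenerate or not, we find the asymptotic power envelope of all valid tests and show that E-Opt attains it (Theorem~\ref{thm:env}).
\item For a fixed kernel, E-Opt asymptotically rejects whenever the bootstrapped test does, and the limit $a$ of the latter is below $\alpha/2$ (Theorem~\ref{thm:boot}). In a $d$-dimensional Gaussian example, E-Opt saves a factor of order $\sqrt d$ in sample size (Section~\ref{sec:ex}).
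\end{enumerate}

Section~\ref{sec:back} gives the setting and related work. Section~\ref{sec:test} introduces the test, Section~\ref{sec:opt} shows its optimality, and Section~\ref{sec:comp} compares it with the existing tests. Proofs are in the appendices.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
\bf Test & \bf Type-I control & \bf Limit at $D=\theta$ & \bf Power & \bf Reference\\
\midrule
Normal & pointwise, asymptotic & $\alpha$ & consistent & \citet{LG}\\
Bootstrapped & pointwise, asymptotic & $<\alpha/2$ (Theorem~\ref{thm:boot}) & consistent & \citet{LG}\\
E-Opt & uniform, finite-sample & $\alpha$ & instance-optimal & Theorems~\ref{thm:main}, \ref{thm:margin}, \ref{thm:env}\\
\bottomrule
\end{tabular}
\caption{Guarantees for equivalence tests based on KSD and MMD.}\label{tab}
\end{table}

\section{Background}\label{sec:back}

Throughout, $0<\alpha\le1/4$ and $L=\log(1/\alpha)$. We write $\Phi$ for the standard normal distribution function, $z=\Phi^{-1}(1-\alpha)$ and $z'=\Phi^{-1}(1-\alpha/2)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. For instance, $z\asymp z'\asymp\sqrt L$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.

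\subsection{Kernel-based Discrepancies}

Both discrepancies are norms of means. Let $\xi$ be a measurable feature map from the sample space to a separable real Hilbert space $\cH$.
\begin{itemize}
\item For KSD, $\xi(x)=u_p(x,\cdot)$, where $u_p$ is the Stein kernel of $P$, and $D=\|\E_Q\xi\|$ \citep{CSG,LLJ}. We observe $n_1$ independent draws from $Q_1=Q$.
\item For MMD with kernel $k$, $\xi(x)=k(x,\cdot)$ and $D=\|\E_Q\xi-\E_P\xi\|$ \citep{Gretton}. We also observe an independent sample of size $n_2$ from $Q_2=P$.
\end{itemize}
Let $s$ range over $\{1\}$ or $\{1,2\}$ accordingly, and put $\xi_1=\xi$ and $\xi_2=-\xi$. Write $\bQ=(Q_s)_s$ for the unknown distributions, $X_{si}$ for the observations, $N=\sum_sn_s$ and $n_*=\min_sn_s$. We assume $n_*\ge4$. Let $\mu_s$ and $\Sigma_s$ be the mean and covariance operator of $\xi_s$ under $Q_s$, and define
\[
\mu=\sum_s\mu_s,\qquad D=D(\bQ)=\|\mu\|,\qquad \Gamma_s=\frac{\Sigma_s}{n_s},\qquad \Gamma=\sum_s\Gamma_s .
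\]
With sample means $\hat\mu_s$ and $\hat\mu=\sum_s\hat\mu_s$, the V-statistic for $D^2$ is $\|\hat\mu\|^2$. The usual U-statistic is
\begin{equation}\label{eq:U}
U=\|\hat\mu\|^2-\hat v,\qquad \hat v=\sum_s\frac1{n_s(n_s-1)}\sum_{i=1}^{n_s}\|\xi_s(X_{si})-\hat\mu_s\|^2 .
\end{equation}
A test is a measurable function $\varphi$ of the data with values in $[0,1]$. Its \emph{size} at margin $\theta$ is the supremum of $\E_{\bQ}\varphi$ over all $\bQ$ with $D(\bQ)\ge\theta$.

\subsection{Other Related Work}

\citet{Romano} studied asymptotically optimal equivalence tests in parametric models. Our auxiliary bound \eqref{eq:th2} uses the intersection--union principle \citep{BH}. That tests built from confidence regions can have size at most $\alpha/2$ is known in Gaussian models \citep{MP}. The aim of combining finite-sample validity with asymptotic efficiency follows \citet{RW}, who achieved it for a bounded scalar mean.

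Hilbert--Schmidt scales and normal power envelopes are classical in Gaussian signal detection \citep{IS,LLM}. \citet{Kania} study tolerant testing, which reverses \eqref{eq:hyp}, in Gaussian and smooth density models, and relate it to equivalence testing. \citet{CC} find the local minimax rate for goodness-of-fit testing of a known multinomial at a fixed error level. Their $\ell_2$ rate is the discrete counterpart of \eqref{eq:zero} below.

Worst-case lower bounds for estimating kernel discrepancies are given by \citet{TSS} and \citet{CKS}. Closest to our rates is \citet{Gog}, who shows that minimax estimation of KSD has the Hilbert--Schmidt scale, that the U-statistic attains it, and that the V-statistic stays at the larger trace scale. The gap in Section~\ref{sec:ex} is this phenomenon. Our results concern a test that must calibrate itself from the data. They hold at each individual distribution, at any distance $D$, and include the sharp constant in the normal regime.

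The normal approximation of $U$ by a martingale argument is standard \citep{Hall,CQ}; see \citet{Huang} for kernel tests in high dimensions. The Gaussian identity in our lower bounds is the Hubbard--Stratonovich transformation \citep{Hubbard}, which is used to write mean-field spin systems as mixtures of product measures \citep[e.g.,][]{KLR}.

\section{Equivalence Tests with KSD and MMD}\label{sec:test}

We make the following assumption, except where Assumption~\ref{as:mom} is invoked in its place.

\begin{assumption}\label{as:bdd}
The diameter $R=\sup_{x,y}\|\xi(x)-\xi(y)\|$ is positive and finite.
\end{assumption}

Only Theorem~\ref{thm:margin} uses the exact value of $R$. Elsewhere, $R$ may be any upper bound for the diameter. For $x\ge1$, define
\[
b=\frac R{n_*},\qquad \sigma^2=4\ip\mu{\Gamma\mu}+2\|\Gamma\|_\HS^2,\qquad \rho_x=\|\Gamma\|+Db+xb^2,\qquad\rho=\rho_1 .
\]
The next result, proved in Appendix~\ref{pf:U}, shows that $\sigma$ is the Gaussian scale of $U$ and that $\rho$ controls the departure from normality.

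\begin{proposition}[Fluctuations of $U$]\label{prop:U}
The following hold whenever $n_*\ge2$.
\begin{enumerate}
\item[(i)] For $x\ge1$, $\Pr\{|U-D^2|>C(\sqrt x\,\sigma+x\rho_x)\}\le Ce^{-x}$.
\item[(ii)] If $\sigma>0$, then $\sup_u|\Pr(U-D^2\le u\sigma)-\Phi(u)|\le C(\rho/\sigma)^{2/5}$.
\end{enumerate}
\end{proposition}

A sequence of problems is in the \emph{normal regime} if $\rho/\sigma\to0$. The sample space, kernel, distributions and sample sizes may all vary along the sequence. Fixed non-degenerate problems are in this regime. So are degenerate problems with $D=0$ and $\|\Gamma\|+b^2=o(\|\Gamma\|_\HS)$, which arise in high dimensions and with small bandwidths.

\subsection{A Finite-Sample Test}

We first estimate $\sigma$ and $\|\Gamma\|$. Let $l_s=\lfloor n_s/4\rfloor$. Block~I consists of the first $2l_s$ observations of each sample, and block~II of the next $2l_s$. Within each block and each sample $s$, group the observations into disjoint consecutive pairs $(X,X')$, and form
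\[
\eta=\frac{\xi(X)-\xi(X')}{\sqrt{2l_sn_s}} .
\]
Let $\hat\Gamma$ and $\hat\Gamma'$ be the sums of $\eta\otimes\eta$ over blocks I and II. They are independent and unbiased for $\Gamma$. Let $U'$ be the statistic \eqref{eq:U} computed from block~II with feature map $\hat\Gamma^{1/2}\xi$. Set
\[
\hat\sigma^2=4U'_++2\tr(\hat\Gamma\hat\Gamma'),\qquad \hat\lambda=\|\hat\Gamma\|,\qquad \hat D=\sqrt{U_+},\qquad \hat r=\sqrt L\,(\hat\lambda+\hat Db+Lb^2).
\]
Given a constant $K$, define two upper bounds for $D$:
\begin{align}
\hat\theta_1&=\big\{U+z(\hat\sigma+K\hat\kappa)\big\}_+^{1/2},\qquad\text{where }\hat\kappa=\hat r+\min\{\hat\sigma,\ \alpha^{-1}\hat\sigma^{5/6}\hat r^{1/6}\},\label{eq:th1}\\
\hat\theta_2&=\|\hat\mu\|+z'\hat\lambda^{1/2}+Kb/\alpha^2 .\label{eq:th2}
\end{align}
The \emph{E-Opt} test rejects $H_0$ if $\hat\theta<\theta$, where $\hat\theta=\min(\hat\theta_1,\hat\theta_2)$. It needs $O(N^2)$ operations and one top eigenvalue; see Appendix~\ref{app:comp}.

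The bound $\hat\theta_1$ gives the optimality properties. Its correction $\hat\kappa$ is negligible in the normal regime, and otherwise is large enough to restore validity. The bound $\hat\theta_2$ ensures that, for a fixed kernel, the test improves on the bootstrapped test even outside the normal regime. The proof shows that taking their minimum needs no further adjustment of the level.

\begin{theorem}[E-Opt test]\label{thm:main}
There is a universal choice of $K$ for which the following hold under Assumption~\ref{as:bdd}.
\begin{enumerate}
\item[(i)] For every $\bQ$, $\Pr(\hat\theta<D)\le\alpha$. In particular, E-Opt has size at most $\alpha$ at every margin.
\item[(ii)] For every $\bQ$, $\Pr(\hat\theta^2\le D^2+C\Psi)\ge1-\alpha$, where
\[
\Psi=\sqrt L\,\sigma+L\|\Gamma\|+LDb+L^2b^2 .
\]
\item[(iii)] For fixed $\alpha$, along every sequence in the normal regime,
\[
\sup_{\theta>0}\Big|\Pr(\hat\theta<\theta)-\Phi\Big(\frac{\theta^2-D^2}\sigma-z\Big)\Big|\to0 .
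\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:main}. No relation between $n_1$ and $n_2$ is required.

\begin{remark}
By (i), the probability of falsely declaring $D<\theta$ is at most $\alpha$ even if $\theta$ is chosen from the data, as in \citet[Section 5]{LG}. The kernel must be chosen independently of the data.
\end{remark}

\begin{remark}
The constant $K$ is determined by the proof and by the constants of the inequalities in Appendix~\ref{app:facts}. We have not evaluated or optimized it, and we make no claim about numerical performance in small samples.
\end{remark}

\subsection{Unbounded Kernels}

If $\xi$ is unbounded and the null set is unrestricted, no test has power above its size. Indeed, moving an arbitrarily small mass to a point where $\|\xi\|$ is large enough puts any distribution in the null set \citep[cf.][]{BS}. We therefore assume a moment bound.

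\begin{assumption}\label{as:mom}
For some $q>2$ and $M<\infty$, $\E_{Q_s}\|\xi\|^q\le M$ for each $s$.
\end{assumption}

The KSD assumptions of \citet{LG} imply this with $q=4$. It also holds for bounded kernels, which their two-sample bootstrap lemma requires. Let $h=\sqrt{n_*}/\log n_*$. The \emph{truncated} test computes $\hat\theta$ with feature map $\xi\one\{\|\xi\|\le h\}$ and $R=2h$, and then adds $b=2h/n_*$ to it. It does not use $q$ or $M$. The next result is proved in Appendix~\ref{pf:unb}.

\begin{corollary}[Truncated E-Opt test]\label{cor:unb}
As soon as $h^q\ge Mn_*$, the truncated test satisfies $\Pr(\hat\theta<D)\le\alpha$ for all $\bQ$ obeying Assumption~\ref{as:mom}. If $\xi$, $\theta$ and such a $\bQ$ are fixed and $n_s/N\to\pi_s>0$, then
\[
\lim_{N\to\infty}\Pr(\hat\theta<\theta)=
\begin{cases}
0,&D>\theta,\\
\alpha,&D=\theta\text{ and }\sum_s\ip\mu{\Sigma_s\mu}>0,\\
1,&D<\theta.
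\end{cases}
\]
\end{corollary}

The variance condition on the boundary is also needed for the normal tests. It does not follow from $Q\ne P$, as point masses show; see also \citet{WJS}.

\section{Optimality of the Margin and the Power}\label{sec:opt}

\subsection{The Smallest Equivalence Margin}

Let $\theta_*=\theta_*(\bQ)$ be the infimum of the margins at which some test of size at most $\alpha$ has power at least $3/4$ at $\bQ$. This test may depend on $\bQ$, and it need not have power anywhere else. Clearly $\theta_*\ge D$. The following result is proved in Appendix~\ref{pf:margin}.

\begin{theorem}[Instance optimality]\label{thm:margin}
Suppose Assumption~\ref{as:bdd} holds and $L\le n_*$. For every $\bQ$,
\begin{equation}\label{eq:rate}
\theta_*^2-D^2+LDb\ \asymp\ \Psi .
\end{equation}
Moreover, with probability at least $1-\alpha$,
\begin{equation}\label{eq:oracle}
\hat\theta\le C\theta_*\qquad\text{and}\qquad \hat\theta-D\le C\Big(\theta_*-D+\frac{RL}{n_*}\Big).
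\end{equation}
\end{theorem}

\begin{remark}
When $D=0$, the theorem gives the smallest margin at which a correct model can be validated:
\begin{equation}\label{eq:zero}
\theta_*\asymp L^{1/4}\|\Gamma\|_\HS^{1/2}+L^{1/2}\|\Gamma\|^{1/2}+\frac{RL}{n_*}.
\end{equation}
No condition on the eigenvalues or eigenfunctions of the kernel is needed. By Theorem~\ref{thm:main}(ii), \eqref{eq:rate} is unchanged if the target power $3/4$ is replaced by any value in $[3/4,1-\alpha]$.
\end{remark}

\begin{remark}
The term $LDb$ cannot be dropped from the left of \eqref{eq:rate}. For two point masses whose features are at distance $R$, no pair has a larger MMD, so $\theta_*=D$. We do not know whether the additive term in \eqref{eq:oracle} can be removed.
\end{remark}

\subsection{The Power Envelope}

In the normal regime no constant is lost. The proof of the next result is in Appendix~\ref{pf:env}.

\begin{theorem}[Power envelope]\label{thm:env}
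Fix $\alpha$, and consider a sequence of problems in the normal regime with margins $\theta\ge D$. Every sequence of tests $\varphi$ of size at most $\alpha+o(1)$ satisfies
\[
\E_{\bQ}\varphi\le\Phi\Big(\frac{\theta^2-D^2}\sigma-z\Big)+o(1).
\]
\end{theorem}

By Theorem~\ref{thm:main}(iii), E-Opt is therefore asymptotically most powerful along all such sequences at once. For a fixed non-degenerate problem, this is the familiar semiparametric bound. When $\|\Gamma\|_\HS$ contributes to $\sigma$, the proof uses a mixture of many null distributions. We multiply each $Q_s$ by the exponential of a Gaussian process whose covariance is a multiple of the centred kernel. With suitable weights, the likelihood ratio of the mixture is exactly the exponential of a U-statistic, so the Neyman--Pearson lemma singles out that statistic. The main work is to restrict the mixture to the null set; see Appendix~\ref{app:mix}.

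\section{Comparison with Existing Tests}\label{sec:comp}

\subsection{Fixed Kernels}

The bootstrapped tests of \citet{LG} reject if $\hat\theta_{\rm Boot}=\|\hat\mu\|+\gamma<\theta$. Here $\gamma$ is the conditional $(1-\alpha)$-quantile of $\sum_s\|\hat\mu_s^*-\hat\mu_s\|$, and the $\hat\mu_s^*$ are independent bootstrap means. The next result, proved in Appendix~\ref{pf:boot}, includes local alternatives and margins of order $N^{-1/2}$.

\begin{theorem}[Improvement on the bootstrapped tests]\label{thm:boot}
Fix $\xi$ and $\alpha$, let $n_s/N\to\pi_s>0$, and let $\bQ=\bQ_N$ converge in total variation. Suppose either that Assumption~\ref{as:bdd} holds, or that Assumption~\ref{as:mom} holds with fixed $q,M$ and the truncated test is used. If $\Gamma_0=\lim N\Gamma$ has rank at least two, then
\[
\Pr(\hat\theta<\hat\theta_{\rm Boot})\to1\qquad\text{and}\qquad\limsup_{N\to\infty}\Pr(\hat\theta_{\rm Boot}<D)<\alpha/2 .
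\]
\end{theorem}

\subsection{A Gaussian Model in High Dimensions}\label{sec:ex}

Take $Q=P=\cN(0,I_d)$, $n_1=n_2=n$ and $k(x,y)=\exp\{-\|x-y\|^2/(2d)\}$. This bandwidth has the order given by the median heuristic. Then $R=\sqrt2$, $\Gamma=2\Sigma_1/n$ and $\tr\Sigma_1=1-(1+2/d)^{-d/2}\in[0.4,1]$.

The derivatives $\partial_{x_j}k(x,\cdot)$ are orthogonal in $\cH$ with squared norm $1/d$. The Gaussian Poincar\'e inequality and Bessel's inequality give $\Var f\le\E\|\nabla f\|^2\le\|f\|_\cH^2/d$. Hence $\|\Sigma_1\|\le1/d$ and $\|\Sigma_1\|_\HS\le d^{-1/2}$. By Theorem~\ref{thm:main}(ii), E-Opt has power at least $1-\alpha$ once
\[
n\ge C_\alpha\Big(\frac1{\sqrt d\,\theta^2}+\frac1\theta\Big).
\]

Both MMD tests of \citet{LG} reject only if $\|\hat\mu\|<\theta$. As $n,d\to\infty$, parts (a) and (b) of Lemma~\ref{lem:est} give $n\|\hat\mu\|^2=n(U+\hat v)\ge0.4/7-o_P(1)$. Their power therefore tends to zero if $n\le1/(25\theta^2)$. They need more observations than E-Opt by a factor of order at least $\min(\sqrt d,1/\theta)$.

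\section{Conclusion}

For bounded kernels, one test controls the Type-I error in finite samples, certifies a margin of optimal order at every distribution, and attains the power envelope in the normal regime. Three questions remain open.
\begin{itemize}
\item \textbf{Constants.} Practical use of the finite-sample guarantee needs a small explicit value of $K$.
\item \textbf{Non-normal limits.} For a fixed kernel and margins of order $N^{-1/2}$, we prove optimality only up to a universal constant.
\item \textbf{Unbounded kernels.} Our optimality theorems assume a bounded kernel. It would be useful to have analogues over moment classes.
\end{itemize}

\appendix

\section{Supplementary Background and Results}

Put $w_s(x)=(\xi_s(x)-\mu_s)/n_s$. Number the observations $i=1,\dots,N$, let $s(i)$ be the sample containing observation $i$, and let $\zeta_i$ be the image of that observation under $w_{s(i)}$. The $\zeta_i$ are independent and centred, $\|\zeta_i\|\le b$, and $\bar\zeta=\sum_i\zeta_i=\hat\mu-\mu$. Their covariances $\Lambda_i=\Gamma_{s(i)}/n_{s(i)}$ satisfy
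\begin{equation}\label{eq:Lam}
\sum_i\Lambda_i=\Gamma,\qquad\sum_i\|\Lambda_i\|\le2\|\Gamma\|,\qquad\sum_i\|\Lambda_i\|_\HS^2\le2\|\Gamma\|b^2\le\rho^2/2 .
\end{equation}
Expanding \eqref{eq:U} gives
\begin{equation}\label{eq:hoef}
U-D^2=2\ip\mu{\bar\zeta}+\sum_{i\ne j}a_{ij}\ip{\zeta_i}{\zeta_j},
\end{equation}
where $a_{ij}=n_s/(n_s-1)$ if $s(i)=s(j)=s$, and $a_{ij}=1$ otherwise. We write $T$ for the right side of \eqref{eq:hoef} with every $a_{ij}$ replaced by $1$.

\subsection{Known Inequalities}\label{app:facts}

\paragraph{Bernstein and Berry--Esseen.} Let $S$ be a sum of independent centred variables bounded by $m$, with $\Var S=v$. Then $|S|\le\sqrt{2vx}+mx$ with probability at least $1-2e^{-x}$. The Kolmogorov distance from $S/\sqrt v$ to $\cN(0,1)$ is at most $m/\sqrt v$ \citep{Shev}. For $u,v,p\ge0$, we also use the elementary implication
\begin{equation}\label{eq:elem}
|u^2-v^2|\le pv+p^2\quad\Longrightarrow\quad|u-v|\le2p .
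\end{equation}
Together with Bernstein's inequality, it shows that a sum $S$ of independent $[0,m]$-valued variables satisfies
\begin{equation}\label{eq:sqrt}
\Pr\big(|\sqrt S-\sqrt{\E S}|>3\sqrt{mx}\big)\le2e^{-x}.
\end{equation}

\paragraph{Canonical U-statistics} (\citealp{GLZ}; \citealp[Theorem 3.4]{HRB}). Let $Y_1,\dots,Y_N$ be independent. Let $h_{ij}(y,y')=h_{ji}(y',y)$ be bounded kernels with $\E h_{ij}(y,Y_j)=0$ for all $y$. With probability at least $1-Ce^{-x}$,
\[
\Big|\sum_{j<i}h_{ij}(Y_i,Y_j)\Big|\le C(A_1x^{1/2}+A_2x+A_3x^{3/2}+A_4x^2).
\]
Here $A_1^2=\sum_{j<i}\E h_{ij}^2$, $A_3^2=\sup_{i,y}\sum_{j\ne i}\E h_{ij}(y,Y_j)^2$ and $A_4=\max\|h_{ij}\|_\infty$. The constant $A_2$ is the supremum of $\sum_{j<i}\E[h_{ij}(Y_i,Y_j)f_i(Y_i)\tilde f_j(Y_j)]$ subject to $\sum\E f_i^2\le1$ and $\sum\E\tilde f_j^2\le1$.

\paragraph{Martingales} \citep{HB}. Let $d_j$ be martingale differences, let $V$ be the sum of their conditional variances, and let $v=\E V>0$. The Kolmogorov distance from $\sum d_j/\sqrt v$ to $\cN(0,1)$ is at most $C\{(\sum\E d_j^4+\Var V)/v^2\}^{1/5}$.

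\paragraph{Matrix Chernoff bound} \citep[Theorem 5.1.1]{Tropp}. A sum $S$ of independent positive semidefinite $d\times d$ matrices of norm at most $m$ satisfies $\E\|S\|\le2\|\E S\|+m\log d$.

\paragraph{Self-bounding functions} \citep[Theorem 6.12]{BLM}. Let $F\ge0$ be a function of independent variables. Suppose there are functions $F_a$, not depending on the $a$th variable, with $0\le F-F_a\le1$ and $\sum_a(F-F_a)\le F$. Then $F\le2\E F+Cx$ with probability at least $1-e^{-x}$.

\subsection{Accuracy of the Estimated Scales}

Put $r_x=\sqrt x\rho_x$, $\hat r_x=\sqrt x(\hat\lambda+\hat Db+xb^2)$ and $\underline r_x=\min(r_x,\hat r_x)$. Thus $\hat r=\hat r_L$, and we write $r=r_L$. The next lemma is proved in Appendix~\ref{pf:est}.

\begin{lemma}\label{lem:est}
For each $x\ge1$ there is an event $E_x$, of probability at least $1-Ce^{-x}$, on which
\begin{enumerate}
\item[(a)] $|U-D^2|\le C\sqrt x(\sigma+r_x)$;
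\item[(b)] $\|\Gamma\|^{1/2}\le\hat\lambda^{1/2}+Cb\sqrt x$ and $\hat v\ge\tr\Gamma/14-Cxb^2$;
\item[(c)] $|\hat\sigma-\sigma|+r_x+\hat r_x\le C(\underline r_x+\sqrt{\underline r_x\sigma})$, and consequently $\hat\sigma+\hat r_x\asymp\sigma+r_x$.
\end{enumerate}
\end{lemma}

\subsection{A Least Favourable Mixture}\label{app:mix}

Suppose $\sigma>0$. Fix $t>0$, and put $\tau=2t/\sigma$ and $\varepsilon=\tau\rho$. Let $(e_j)$ be an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_j$. Let $g=(g_j)$ be independent standard normal variables, independent of the data. For $w\in\cH$, define
\[
B(w)=\sum_jg_j\ip w{e_j},\qquad W(w)=\exp\{\sqrt\tau B(w)-\tau\|w\|^2/2\},
\]
with $B(w)=0$ if the series diverges. For each $w$ it converges almost surely.

Let $Q_s^g$ have $Q_s$-density $W(w_s(x))e^{\tau\ip\mu{w_s(x)}}/Z_s(g)$. The normalizing constant $Z_s(g)$ has finite mean, so it is finite almost surely, and we discard the exceptional values of $g$. Put
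\[
\bQ^g=(Q_s^g)_s,\qquad Z(g)=\prod_sZ_s(g)^{n_s},\qquad g^*=\big(g_j+\sqrt\tau\ip{\bar\zeta}{e_j}\big)_j .
\]
In the following lemma, proved in Appendix~\ref{pf:mix}, the data are drawn from $\bQ$ unless a subscript says otherwise.

\begin{lemma}\label{lem:mix}
For every test $\varphi$ and measurable set $A$,
\begin{equation}\label{eq:HS}
\E\big[\one_A(g)Z(g)\,\E_{\bQ^g}\varphi\big]=\E\big[\varphi\,e^{tT/\sigma}\one_A(g^*)\big].
\end{equation}
Moreover, for each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$, depending only on $\delta$, such that $\varepsilon\le c_\delta$ implies $\Pr(g^*\in A_\delta)\ge1-\delta$, where
\[
A_\delta=\big\{g:\ D(\bQ^g)^2\ge D^2+t\sigma-C_\delta\sqrt\varepsilon(1+t)\sigma,\quad\log Z(g)\le C_\delta(t+t^2)\big\}.
\]
\end{lemma}

\section{Proofs}

\subsection{Proofs for the Test}

\subsubsection{Proof of Proposition~\ref{prop:U}}\label{pf:U}

(i) The linear term of \eqref{eq:hoef} has variance at most $\sigma^2$ and summands bounded by $2Db$, so Bernstein's inequality applies. The quadratic term is canonical, with $h_{ij}=2a_{ij}\ip{\zeta_i}{\zeta_j}$ and $a_{ij}\le2$. Directly, $A_1^2\le8\|\Gamma\|_\HS^2$, $A_3^2\le16\|\Gamma\|b^2$ and $A_4\le4b^2$. Since $\|\E f_i(\zeta_i)\zeta_i\|^2\le\|\Lambda_i\|\E f_i^2$, Cauchy--Schwarz and \eqref{eq:Lam} give $A_2\le8\|\Gamma\|$. Finally, $2x^{3/2}b\|\Gamma\|^{1/2}\le x\|\Gamma\|+x^2b^2$.

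(ii) We may assume $\rho\le\sigma/2$. We first prove the bound for $T$. Write $T=\sum_jd_j$, with martingale differences $d_j=2\ip{m_j}{\zeta_j}$ and $m_j=\mu+\sum_{i<j}\zeta_i$. By \eqref{eq:Lam},
\[
\Var T=\sigma^2-2\sum_i\|\Lambda_i\|_\HS^2\in[\sigma^2-\rho^2,\sigma^2].
\]
For $\|w\|\le b$, the variable $\ip{m_j-\mu}w$ has independent summands bounded by $b^2$ and variance $v\le\ip w{\Gamma w}\le\rho^2$. Its fourth moment is at most $3v^2+b^4v$. Also $|\ip\mu w|\le\rho$. Thus
\[
\E\ip{m_j}w^4\le C\rho^2(\ip\mu w^2+\ip w{\Gamma w}),\qquad\text{and so}\qquad\sum_j\E d_j^4\le C\rho^2\sigma^2 .
\]
The conditional variances sum to $V=4\sum_jn_{s(j)}^{-1}\ip{m_j}{\Gamma_{s(j)}m_j}$. For $0\preceq A\preceq\Gamma$, with all indices below $j$,
\[
\ip{m_j}{Am_j}=\ip\mu{A\mu}+2\sum_i\ip{A\mu}{\zeta_i}+\sum_i\ip{\zeta_i}{A\zeta_i}+\sum_{i\ne i'}\ip{\zeta_i}{A\zeta_{i'}}.
\]
The three random terms have variances at most $4\|\Gamma\|^2\ip\mu{\Gamma\mu}$, $\|\Gamma\|b^2\|\Gamma\|_\HS^2$ and $2\|\Gamma\|^2\|\Gamma\|_\HS^2$. As $\sum_jn_{s(j)}^{-1}\le2$, Minkowski's inequality gives $\Var V\le C\rho^2\sigma^2$. The Heyde--Brown bound now yields
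\begin{equation}\label{eq:T}
\sup_u|\Pr(T\le u\sigma)-\Phi(u)|\le C(\rho/\sigma)^{2/5}.
\end{equation}
By \eqref{eq:hoef}, $\E(U-D^2-T)^2\le4\sum_i\|\Lambda_i\|_\HS^2\le2\rho^2$. Chebyshev's inequality at the threshold $\sigma(\rho/\sigma)^{2/3}$ transfers \eqref{eq:T} to $U-D^2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:est}}\label{pf:est}

Each probabilistic bound below fails with probability at most $Ce^{-x}$, and $E_x$ is the event that all of them hold. Part (a) is Proposition~\ref{prop:U}(i).

\paragraph{Step 1: linear functionals.} Since $l_s\ge n_s/7$, every $\eta$ has norm at most $2b$. By \eqref{eq:sqrt}, for each fixed $A\succeq0$,
\begin{equation}\label{eq:lin}
\big|\sqrt{\tr(A\hat\Gamma)}-\sqrt{\tr(A\Gamma)}\big|\le6b\sqrt{x\|A\|},
\end{equation}
and likewise for $\hat\Gamma'$. Taking $A$ to be the projection onto a top eigenvector of $\Gamma$ proves the first claim in (b). For the second, bound $\|\xi_s(X)-\xi_s(X')\|^2$ by $2\|\xi_s(X)-\hat\mu_s\|^2+2\|\xi_s(X')-\hat\mu_s\|^2$. This gives $\tr\hat\Gamma\le7\hat v$, while \eqref{eq:lin} with $A=I$ gives $\tr\hat\Gamma\ge\tr\Gamma/2-Cxb^2$.

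\paragraph{Step 2: the variance.} Let $p=\sqrt x(\rho_x+\hat\lambda)$, $D'=\|\hat\Gamma^{1/2}\mu\|$ and $\tilde\sigma^2=4D'^2+2\tr(\hat\Gamma\hat\Gamma')$. Apply \eqref{eq:lin} with $A=\mu\otimes\mu$ and with $A=\Gamma$. Conditionally on block~I, apply it also to $\hat\Gamma'$ with $A=\hat\Gamma$. These give
\[
|\tilde\sigma-\sigma|\le Cb\sqrt x\,(D+\|\Gamma\|^{1/2}+\hat\lambda^{1/2})\le Cp .
\]
Conditionally on block~I, Proposition~\ref{prop:U}(i) applies to $U'$. Its discrepancy is $D'$, its covariance parameter is at most $4\hat\Gamma^{1/2}\Gamma\hat\Gamma^{1/2}$, and its parameter $b$ is at most $4\hat\lambda^{1/2}b$. Hence
\begin{align*}
|U'-D'^2|&\le C\sqrt x\big(D'\sqrt{\hat\lambda\|\Gamma\|}+\hat\lambda\sigma\big)+Cx\big(\hat\lambda\|\Gamma\|+D'\hat\lambda^{1/2}b+x\hat\lambda b^2\big)\\
&\le C(pD'+p\sigma+p^2)\le C(p\tilde\sigma+p^2).
\end{align*}
Since $|\hat\sigma^2-\tilde\sigma^2|\le4|U'-D'^2|$, \eqref{eq:elem} gives
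\begin{equation}\label{eq:sig}
|\hat\sigma-\sigma|\le Cp\le C(r_x+\hat r_x).
\end{equation}

\paragraph{Step 3: the top eigenvalue.} We claim the dimension-free bound
\begin{equation}\label{eq:top}
\hat\lambda\le C\big(\|\Gamma\|+xb^2+b\|\Gamma\|_\HS^{1/2}\big).
\end{equation}
Let $\eta_a$ be the vectors of block~I. The function $F=\hat\lambda/(4b^2)=\sup_{\|e\|=1}\sum_a\ip e{\eta_a}^2/(4b^2)$ is self-bounding, with $F_a$ obtained by omitting the $a$th term. It is therefore enough to bound $\E\hat\lambda$.

Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $b^2$. Its rank is $d_0\le\|\Gamma\|_\HS^2/b^4$. Write $\Pi^\perp=I-\Pi$. The Gram matrix of the $\eta_a$ is the sum of those of the $\Pi\eta_a$ and the $\Pi^\perp\eta_a$. So
\[
\hat\lambda\le\|\Pi\hat\Gamma\Pi\|+4b^2+\|O\|,\qquad\text{where } O_{ij}=\ip{\eta_i}{\Pi^\perp\eta_j}\one\{i\ne j\}.
\]
The first term vanishes if $d_0=0$. Otherwise, the matrix Chernoff bound and $\log d_0\le4d_0^{1/4}$ show that its mean is at most $2\|\Gamma\|+16b\|\Gamma\|_\HS^{1/2}$.

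For the last term, expand $\tr O^4=\sum O_{ij}O_{jk}O_{kl}O_{li}$. Let $\Theta_i$ be the covariance of $\Pi^\perp\eta_i$. A term with four distinct indices has mean $\tr(\Theta_i\Theta_j\Theta_k\Theta_l)$. The $\Theta_i$ agree within each sample, so $\sum_i\|\Theta_i\|_4\le2\|\Pi^\perp\Gamma\|_4$ in the Schatten $4$-norm. By H\"older's inequality, these terms contribute at most $16b^4\|\Gamma\|_\HS^2$.

The other nonzero terms have $i=k$ or $j=l$. They sum to at most $2\sum_iS_i^2$, where $S_i=\sum_jO_{ij}^2$. Given $\eta_i$, the sum $S_i$ has independent terms bounded by $16b^4$ and mean at most $\ip{\eta_i}{\Pi^\perp\Gamma\eta_i}\le4b^4$. Hence
\[
\sum_i\E S_i^2\le20b^4\sum_i\E\ip{\eta_i}{\Pi^\perp\Gamma\eta_i}\le20b^4\|\Gamma\|_\HS^2 .
\]
Thus $\E\|O\|\le(\E\tr O^4)^{1/4}\le Cb\|\Gamma\|_\HS^{1/2}$, which proves \eqref{eq:top}.

\paragraph{Step 4: proof of (c).} We have $x^{3/2}b^2\le\underline r_x$ and $|\hat D-D|\le|U-D^2|^{1/2}$. By (a),
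\[
\sqrt x\,b|\hat D-D|\le C\sqrt{\underline r_x(\sigma+r_x)} .
\]
With (b), this gives $r_x\le C\{\hat r_x+\sqrt{\underline r_x(\sigma+r_x)}\}$. Here $\hat r_x$ can be replaced by $\underline r_x$, since the resulting bound is trivial when $r_x\le\hat r_x$. Absorbing $r_x$ into the left side gives $r_x\le C(\underline r_x+\sqrt{\underline r_x\sigma})$. In the other direction, \eqref{eq:top} and the last display give $\hat r_x\le C(r_x+\sqrt{\underline r_x\sigma})$. With \eqref{eq:sig}, this proves the first claim in (c). The second follows from $C\sqrt{\underline r_x\sigma}\le\sigma/2+C^2\underline r_x/2$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Below, (a)--(c) refer to Lemma~\ref{lem:est}. Fix a universal $C_1\ge1$ with $\Pr(E_{C_1L}^c)\le\alpha/4$. We prove (i) in two cases. They are separated by a small universal constant $c_0$, which is chosen in Case~1, before $K$.

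\paragraph{Case 1: $r<c_0\alpha^3\sigma$.} Put $\epsilon=r/\sigma$, $\delta=\epsilon^{2/5}$ and $x=\log(1/\epsilon)\ge L$. Then $r\le r_x\le x^{3/2}\epsilon\sigma\le\sigma$ and $\hat r\le\hat r_x\le x^{3/2}\hat r$. Since $\rho\le r$, the sum of $\Pr(E_x^c)$ and the error in Proposition~\ref{prop:U}(ii) is at most $C_2\delta$, for a universal $C_2$. Set
\[
u=4C_2\delta/\alpha\le4C_2c_0^{2/5}\alpha^{1/5}.
\]
We will show that, for small $c_0$ and large $K$,
\begin{equation}\label{eq:key}
\hat\theta^2\ge U+(z+u)\sigma\qquad\text{on }E_x .
\end{equation}
The normal hazard rate $\Phi'(y)/\Phi(-y)$ lies between $1/2$ and $1+y$ for $y\ge0$. Taking $c_0$ so small that $u\le1$, we then obtain from \eqref{eq:key}
\[
\Pr(\hat\theta<D)\le\Phi(-z-u)+C_2\delta\le\alpha e^{-u/2}+C_2\delta\le\alpha(1-u/4)+C_2\delta=\alpha .
\]

First consider $\hat\theta_1$. On $E_x$, part (c) gives
\begin{equation}\label{eq:close}
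|\hat\sigma-\sigma|+\hat r_x\le Cx^{3/4}\epsilon^{1/2}\sigma\le C\delta\sigma .
\end{equation}
It also gives $\epsilon\sigma\le r_x\le C\sqrt{\hat r_x\sigma}$, so $\hat r\ge cx^{-3/2}\epsilon^2\sigma\ge c\delta^6\sigma$. For small $c_0$ we have $\hat\sigma\ge\sigma/2$ and $\delta\le\alpha$. Therefore $\hat\kappa\ge c\sigma\delta/\alpha$, and
\[
z(\hat\sigma+K\hat\kappa)\ge z\sigma\{1+(cK-C)\delta/\alpha\}\ge(z+u)\sigma
\]
for large $K$, because $z>1/2$.

Next consider $\hat\theta_2$. We have $\hat\theta_2^2\ge U+\hat v+2z'\|\hat\mu\|\hat\lambda^{1/2}$ and $\|\hat\mu\|\ge\hat D\ge D-|U-D^2|^{1/2}$. Using (a), (b) and $z'\le C\sqrt x$,
\[
\hat\theta_2^2\ge U+\tfrac1{14}\tr\Gamma+2z'D\|\Gamma\|^{1/2}-C\sqrt x\big(r_x+\sqrt{\hat r_x\sigma}\big).
\]
On the other hand,
\[
z'\sigma\le2z'D\|\Gamma\|^{1/2}+z'\sqrt{2\|\Gamma\|\tr\Gamma}\le2z'D\|\Gamma\|^{1/2}+\tfrac1{14}\tr\Gamma+7z'^2\|\Gamma\| .
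\]
Since $z'^2\|\Gamma\|\le C\sqrt x\,r_x$, the first inequality in \eqref{eq:close} now gives
\[
\hat\theta_2^2\ge U+z'\sigma-Cx^2\epsilon^{1/4}\sigma\ge U+(z'-C\epsilon^{1/5})\sigma .
\]
The hazard rate bound yields $z'-z\ge\log2/(1+z')\ge c\alpha^{1/5}$. For small $c_0$, this exceeds $u+C\epsilon^{1/5}$. This proves \eqref{eq:key}.

\paragraph{Case 2: $r\ge c_0\alpha^3\sigma$.} Take $x=C_1L$, so that $r_x\asymp r$ and $\hat r_x\asymp\hat r$. On $E_x$, part (c) gives $c_0\alpha^3\sigma\le C(\hat r+\sqrt{\hat r\sigma})$. Hence $\hat r\ge c\alpha^6\sigma$, and $\hat\sigma\le C(\sigma+\hat r)\le C\alpha^{-6}\hat r$. It follows that
\[
\hat\kappa\ge c(\hat\sigma+\hat r)\ge c(\sigma+r).
\]
By (a) and $z\asymp\sqrt L$, we get $\hat\theta_1\ge D$ on $E_x$ when $K$ is large.

For $\hat\theta_2$ we may assume $D>0$. The variable $Y=-\ip\mu{\bar\zeta}/D$ satisfies $Y\ge D-\|\hat\mu\|$. It has independent centred summands bounded by $b$, and variance $v\le\|\Gamma\|$. By (b), for large $K$, the event $E_x\cap\{\hat\theta_2<D\}$ implies
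\[
Y>z'\sqrt v+Kb/(2\alpha^2).
\]
If $\sqrt v\ge4b/\alpha$, the Berry--Esseen bound shows that this has probability at most $\alpha/2+\alpha/4$. Otherwise Chebyshev's inequality bounds it by $64\alpha^2/K^2\le3\alpha/4$. Adding $\Pr(E_x^c)\le\alpha/4$ completes the proof of (i).

\paragraph{Power.} On $E_{C_1L}$, parts (a) and (c) give
\[
\hat\theta^2\le D^2+|U-D^2|+z(1+K)(\hat\sigma+\hat r)\le D^2+C\sqrt L(\sigma+r)=D^2+C\Psi .
\]
This is (ii). In the normal regime with $\alpha$ fixed, $\epsilon\to0$ and Case~1 eventually applies. On $E_x$, \eqref{eq:close} gives $\hat\sigma=(1+o(1))\sigma$ and $\hat\kappa=o(\sigma)$. Together with \eqref{eq:key}, this shows that
\[
U+z\sigma\le\hat\theta^2\le\{U+(z+o(1))\sigma\}_+
\]
with probability tending to one. Proposition~\ref{prop:U}(ii) then gives (iii). \qed

\subsubsection{Proof of Corollary~\ref{cor:unb}}\label{pf:unb}

Truncation changes each $\mu_s$ by at most $Mh^{1-q}\le b/2$. The truncated discrepancy $D_h$ thus satisfies $|D_h-D|\le b$, and the first claim follows from Theorem~\ref{thm:main}(i).

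For fixed $\bQ$, the truncated means and covariances converge to the untruncated ones. Moreover, $b=o(N^{-1/2})$, $\rho=o(N^{-1/2})$ and $\sigma=O(N^{-1/2})$. Since $\hat D\le\min(\hat\theta_1,\hat\theta_2)\le\hat\theta_1$, Lemma~\ref{lem:est} with $x=\log N$ shows that $\hat\theta\to D$ in probability. This gives the limits $0$ and $1$.

On the boundary, the variance condition gives $\liminf\sqrt N\sigma>0$. Hence $\rho/\sigma\to0$ and $\{(\theta-b)^2-D_h^2\}/\sigma\to0$. Theorem~\ref{thm:main}(iii), at margin $\theta-b$, gives the limit $\alpha$. \qed

\subsubsection{Proof of Theorem~\ref{thm:boot}}\label{pf:boot}

By uniform integrability, $N\Gamma\to\Gamma_0$ in trace norm, with or without truncation. In both cases $\sqrt Nb\to0$. The probability that any observation is truncated is at most $NMh^{-q}\to0$. Let $\ell_1\ge\ell_2>0$ be the top eigenvalues of $\Gamma_0$. Since $\E\|\hat\Gamma-\Gamma\|_\HS^2\le4b^2\tr\Gamma=o(N^{-2})$, we have $N\hat\lambda\to\ell_1$ in probability. By \eqref{eq:th2},
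\[
\sqrt N(\hat\theta-\|\hat\mu\|)\le z'\sqrt{\ell_1}+o_P(1).
\]

The bootstrap statistic is at least the norm of the projection of $\sum_s(\hat\mu_s^*-\hat\mu_s)$ onto two top eigenvectors of $\Gamma_0$. The empirical covariances of the projected features converge in probability, and their empirical moments of some order above two are $O_P(1)$. The conditional Lyapunov theorem therefore gives $\sqrt N\gamma\ge q_0-o_P(1)$. Here $q_0$ is the $(1-\alpha)$-quantile of $(\ell_1g_1^2+\ell_2g_2^2)^{1/2}$, for independent standard normal $g_1,g_2$. As $\ell_2>0$, we have $q_0>z'\sqrt{\ell_1}$, which proves the first claim.

The event $\hat\theta_{\rm Boot}<D$ requires $D>0$ and $Y=\ip\mu{\mu-\hat\mu}/D>\gamma$. We have $N\Var Y\le\ell_1+o(1)$. Lyapunov's theorem, along subsequences on which this variance converges, bounds the limit superior by $\Phi(-q_0/\sqrt{\ell_1})<\alpha/2$. \qed

\subsection{Proofs for the Lower Bounds}

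\subsubsection{Proof of Lemma~\ref{lem:mix}}\label{pf:mix}

\paragraph{The identity.} The likelihood ratio of the data under $\bQ^g$ against $\bQ$, multiplied by $Z(g)$, is almost surely
\[
\prod_iW(\zeta_i)e^{\tau\ip\mu{\zeta_i}}=e^{\tau T/2}\exp\{\sqrt\tau B(\bar\zeta)-\tau\|\bar\zeta\|^2/2\}.
\]
Given the data, the last factor is the density of the law of $g^*$ with respect to that of $g$, by the Cameron--Martin formula. Tonelli's theorem gives \eqref{eq:HS}.

\paragraph{The shifted distribution.} Assume $\varepsilon\le1$. Let $\nu_s$ be $n_s$ times the law of $w_s(X)$ under $Q_s$. It is supported on $\{\|w\|\le b\}$, with $\int w\,d\nu_s=0$ and $\int w\otimes w\,d\nu_s=\Gamma_s$. Consequently $\int B\,d\nu_s=0$ almost surely, and for scalar functions $F$,
\begin{equation}\label{eq:nu}
\Big\|\int F(w)w\,d\nu_s\Big\|^2\le\|\Gamma\|\int F^2d\nu_s,\qquad\tau^2\iint\ip w{w'}^2d\nu_s\,d\nu_s\le\tau^2\|\Gamma\|_\HS^2\le2t^2 .
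\end{equation}
Put $y(w)=\tau\ip{\hat\mu}w$ and $f=e^y$, which are independent of $g$. Replacing $g$ by $g^*$ turns the weight $We^{\tau\ip\mu w}$ into $Wf$. Writing $Z_s^*=Z_s(g^*)$ and $J_s=\int Wfw\,d\nu_s$, we have
\begin{equation}\label{eq:star}
n_s(Z_s^*-1)=\int(Wf-1)\,d\nu_s,\qquad D(\bQ^{g^*})=\Big\|\mu+\sum_sJ_s/Z_s^*\Big\| .
\end{equation}

\paragraph{Moment bounds.} For $\|w\|\le b$, write $y=y_0+y_1$ with $y_0=\tau\ip\mu w$. Then $|y_0|\le1$, the variable $y_1$ has independent centred summands bounded by $1$, and
\[
\omega(w):=\E y^2=\tau^2(\ip\mu w^2+\ip w{\Gamma w})\le\varepsilon^2,\qquad\int\omega\,d\nu_s\le2t^2 .
\]
Hence $\E\cosh(3y)\le\cosh(3y_0)\exp(C\E y_1^2)\le1+C\omega$. As $(e^y-1)^2+|e^y-1-y|\le C(\cosh3y-1)$,
\begin{equation}\label{eq:f}
\E(f-1)^2+\E|f-1-y|\le C\omega,\qquad\E f^2\le C .
\end{equation}
Let $V=W-1-\sqrt\tau B$. With $u=\tau\ip w{w'}\in[-\varepsilon,\varepsilon]$, Gaussian integration gives
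\begin{equation}\label{eq:V}
\E W(w)W(w')=e^u,\qquad\E V(w)V(w')=e^u-1-u\in[0,u^2].
\end{equation}
In particular $\E(Wf-1)^2\le C\varepsilon$, and so
\begin{equation}\label{eq:b1}
\E|Z_s^*-1|\le C\sqrt\varepsilon .
\end{equation}

We now use the decomposition
\begin{equation}\label{eq:dec}
Wf-1=\sqrt\tau B+(f-1)+\sqrt\tau B(f-1)+Vf .
\end{equation}
Let $G_s=\int B(w)w\,d\nu_s$. Apply the first bound in \eqref{eq:nu} to the two middle terms, and apply \eqref{eq:V} and $|\ip w{w'}|\le b^2$ to the last. With \eqref{eq:f} and $\rho t=\varepsilon\sigma/2$, this gives
\begin{equation}\label{eq:b2}
\E\|J_s-\sqrt\tau G_s\|^2\le C(\|\Gamma\|+b^2)t^2\le C\varepsilon t\sigma .
\end{equation}

Next let $a$ be a deterministic function with $|a|\le1$. By \eqref{eq:nu}, \eqref{eq:f} and \eqref{eq:V},
\begin{gather*}
\E\Big|\int a(f-1-y)\,d\nu_s\Big|\le Ct^2,\qquad\E\Big(\int aVf\,d\nu_s\Big)^2\le Ct^2,\\
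\E\Big(\sqrt\tau\int aB(f-1)\,d\nu_s\Big)^2=\tau\E\Big\|\int a(f-1)w\,d\nu_s\Big\|^2\le C\varepsilon t^2 .
\end{gather*}
Thus $\E|\int a(Wf-1-y-\sqrt\tau B)\,d\nu_s|\le C(t+t^2)$. The choice $a=1$ gives
\begin{equation}\label{eq:b3}
n_s\E|Z_s^*-1|\le C(t+t^2).
\end{equation}
If $D>0$, take $a(w)=\ip\mu w/(Db)$. This shows that $\ip\mu{J_s}$ differs from
\[
\tau\ip\mu{\Gamma_s\mu}+\tau\ip{\Gamma_s\mu}{\bar\zeta}+\sqrt\tau B(\Gamma_s\mu)
\]
by at most $CDb(t+t^2)\le C\varepsilon(1+t)\sigma$ in $L^1$. The two random terms are centred, with variances at most $\varepsilon^2\sigma^2$ and $\varepsilon\sigma^2$. Therefore
\begin{equation}\label{eq:b4}
\E|\ip\mu{J_s}-\tau\ip\mu{\Gamma_s\mu}|\le C\sqrt\varepsilon(1+t)\sigma ,
\end{equation}
which is trivial if $D=0$. Finally, $G=\sum_sG_s=\sum_j\lambda_jg_je_j$ satisfies $\Var\|G\|^2=2\sum_j\lambda_j^4\le\rho^2\sigma^2$. So
\begin{equation}\label{eq:b5}
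\tau\E\big|\|G\|^2-\|\Gamma\|_\HS^2\big|\le\varepsilon\sigma,\qquad\tau\E\|G_s\|^2\le t\sigma,\qquad\tau\ip\mu{\Gamma_s\mu}\le t\sigma .
\end{equation}

\paragraph{Conclusion.} By Markov's inequality, with probability at least $1-\delta$, the bounds \eqref{eq:b1} and \eqref{eq:b2}--\eqref{eq:b5} all hold without the expectations, with an extra factor $C/\delta$. On this event,
\[
\log Z(g^*)\le\sum_sn_s(Z_s^*-1)\le C_\delta(t+t^2).
\]
For small $c_\delta$, we also have $|1/Z_s^*-1|\le C_\delta\sqrt\varepsilon$, and hence $\|\sum_sJ_s/Z_s^*-\sqrt\tau G\|\le C_\delta\sqrt{\varepsilon t\sigma}$. Expanding the square of the norm in \eqref{eq:star} gives
\[
D(\bQ^{g^*})^2-D^2\ge2\tau\ip\mu{\Gamma\mu}+\tau\|\Gamma\|_\HS^2-C_\delta\sqrt\varepsilon(1+t)\sigma .
\]
The first two terms on the right sum to $\tau\sigma^2/2=t\sigma$. \qed

\subsubsection{Proof of Theorem~\ref{thm:margin}}\label{pf:margin}

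Let $\Delta=\theta_*^2-D^2\ge0$. Theorem~\ref{thm:main} gives $\Delta\le C\Psi$. For the other direction of \eqref{eq:rate}, it suffices to prove
\begin{equation}\label{eq:three}
L^2b^2\le C(\Delta+LDb),\qquad L\|\Gamma\|\le C(\Delta+L^2b^2),\qquad\sqrt L\sigma\le C(\Delta+L\rho).
\end{equation}
Let $\varphi$ be any test with $\E_\bQ\varphi\ge3/4$. If some $\bQ'$ satisfies $\E_{\bQ'}\varphi>\alpha$ for all such $\varphi$, then $\theta_*\ge D(\bQ')$.

\paragraph{First bound.} Take $s$ with $n_s=n_*$ and a point $x$ with $\|\xi_s(x)-\mu_s\|\ge R/3$. Replace $Q_s$ by $(1-p)Q_s+p\delta_x$, where $p=L/(4n_*)\le1/4$. Then
\[
\E_{\bQ'}\varphi\ge\tfrac34(1-p)^{n_*}\ge\tfrac34\sqrt\alpha>\alpha .
\]
The mean moves by a vector with norm in $[Lb/12,Lb/4]$. Hence $\Delta\ge L^2b^2/144-LDb/2$.

\paragraph{Second bound.} We may assume $\|\Gamma\|\ge2Lb^2$. Take $s$ with $\|\Gamma_s\|\ge\|\Gamma\|/2$, and a top unit eigenvector $e$ of $\Sigma_s$ with $\ip e\mu\ge0$. Replace $Q_s$ by $(1+F)Q_s$, where
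\[
F=\Big(\frac L{4n_s\|\Sigma_s\|}\Big)^{1/2}\ip e{\xi_s-\mu_s}.
\]
Then $|F|\le1/2$ and $\E_{Q_s}(1+F)^{-1}\le1+2\E_{Q_s}F^2=1+L/(2n_s)$. By Cauchy--Schwarz, $(\E_\bQ\varphi)^2\le e^{L/2}\E_{\bQ'}\varphi$, so $\E_{\bQ'}\varphi\ge\frac9{16}\sqrt\alpha>\alpha$. The mean moves by $(L\|\Gamma_s\|/4)^{1/2}e$. Hence $\Delta\ge L\|\Gamma\|/8$.

\paragraph{Third bound.} Apply Lemma~\ref{lem:mix} with $\delta=1/8$ and $t=c_1\sqrt L$, for a small universal $c_1$. We may assume $\sigma\ge C_3\sqrt L\rho$, with $C_3$ as large as we wish given $c_1$. Then $\varepsilon\le2c_1/C_3$ is small enough that the lemma applies and $D(\bQ^g)^2\ge D^2+t\sigma/2$ on $A_\delta$.

Suppose $\varphi$ has size at most $\alpha$ at a margin with $\theta^2\le D^2+t\sigma/2$. For $A=A_\delta$, the left side of \eqref{eq:HS} is at most $\alpha e^{C(t+t^2)}$. Since $\E T=0$ and $\Var T\le\sigma^2$, we have $\Pr(T<-3\sigma)\le1/9$. The right side is therefore at least
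\[
e^{-3t}\big(\tfrac34-\tfrac18-\tfrac19\big)\ge\tfrac12e^{-3t}.
\]
Thus $L/2\le\log\{1/(2\alpha)\}\le C(t+t^2)\le C(c_1+c_1^2)L$. This is false for small $c_1$. So $\Delta\ge t\sigma/2$, which completes the proof of \eqref{eq:three}.

\paragraph{Proof of \eqref{eq:oracle}.} By Theorem~\ref{thm:main}(ii) and \eqref{eq:rate}, with probability at least $1-\alpha$,
\[
\hat\theta^2\le D^2+C(\theta_*^2-D^2+LDb)\le\{D+C(\theta_*-D+Lb)\}^2 .
\]
This is the second claim. The first bound in \eqref{eq:three} and $D\le\theta_*$ imply $Lb\le C\theta_*$, which gives the first claim. \qed

\subsubsection{Proof of Theorem~\ref{thm:env}}\label{pf:env}

Passing to a subsequence, assume $(\theta^2-D^2)/\sigma\to t_0\in[0,\infty]$. The case $t_0=\infty$ is trivial. Otherwise fix $t>t_0$ and $\delta\in(0,1)$ in Lemma~\ref{lem:mix}. Then $\varepsilon\to0$, so eventually $\bQ^g$ is in the null set for every $g\in A_\delta$. We first show that
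\begin{equation}\label{eq:mass}
\limsup\E[\one_{A_\delta}(g)Z(g)]\le e^{t^2/2}.
\end{equation}

Use the notation of Appendix~\ref{pf:mix}, with $\nu=\sum_s\nu_s$ and $f_0=e^{y_0}$. Then $\log Z(g)\le\int(Wf_0-1)\,d\nu$. Expand the integrand as in \eqref{eq:dec}, with $f_0$ in place of $f$. Since $|y_0|\le\varepsilon$,
\[
\int(f_0-1)\,d\nu=\tfrac12\tau^2\ip\mu{\Gamma\mu}+o(1).
\]
By \eqref{eq:nu} and \eqref{eq:V}, both $\sqrt\tau\int B(f_0-1)\,d\nu$ and $\int V(f_0-1)\,d\nu$ have second moment $O(\varepsilon t^2)$.

Let $V_2=\tau(B^2-\|w\|^2)/2$ be the second term in the Hermite expansion of $W$. The covariance of $V-V_2$ is $e^u-1-u-u^2/2$, which is at most $\varepsilon u^2$ in absolute value. So $\int(V-V_2)\,d\nu=o_P(1)$. Also $\int V_2\,d\nu=\frac\tau2\sum_j\lambda_j(g_j^2-1)$. Therefore
\[
\log Z(g)\le H+o_P(1),\qquad H=\tfrac12\tau^2\ip\mu{\Gamma\mu}+\tfrac\tau2\sum_j\lambda_j(g_j^2-1).
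\]
As $\max_j\tau\lambda_j\le\varepsilon\to0$,
\[
\log\E e^H=\tfrac12\tau^2\ip\mu{\Gamma\mu}-\tfrac12\sum_j\{\tau\lambda_j+\log(1-\tau\lambda_j)\}=\frac{\tau^2\sigma^2}8+o(1)=\frac{t^2}2+o(1).
\]
On $A_\delta$, the variable $Z(g)$ is bounded by a constant depending only on $t$ and $\delta$. Hence $\E[\one_{A_\delta}Z]\le e^\beta\E e^H+o(1)$ for every $\beta>0$, which proves \eqref{eq:mass}.

Put $\psi=\varphi\one_{A_\delta}(g^*)$. By \eqref{eq:HS}, \eqref{eq:mass} and the size condition, $\limsup\E[\psi e^{tT/\sigma}]\le\alpha e^{t^2/2}$. Let $u_0=t-z$. Since $0\le\psi\le1$,
\[
\E\psi\le e^{-tu_0}\E[\psi e^{tT/\sigma}]+\E\big(1-e^{t(T/\sigma-u_0)}\big)_+ .
\]
By \eqref{eq:T}, the last expectation tends to
\[
\Phi(u_0)-e^{t^2/2-tu_0}\Phi(u_0-t)=\Phi(t-z)-\alpha e^{t^2/2-tu_0}.
\]
Thus $\limsup\E_\bQ\varphi\le\limsup\E\psi+\delta\le\Phi(t-z)+\delta$. Letting $\delta\downarrow0$ and $t\downarrow t_0$ finishes the proof. \qed

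\section{Computation of the Test}\label{app:comp}

Every inner product $\ip\eta{\eta'}$ or $\ip\eta{\xi(X)}$ is a linear combination of at most four kernel values. The number $\hat\lambda$ is the top eigenvalue of the Gram matrix of the block~I vectors $\eta_a$. The trace $\tr(\hat\Gamma\hat\Gamma')$ is the sum of the squared inner products between vectors of the two blocks.

The statistic \eqref{eq:U} is linear in the kernel, and $\ip{\xi(x)}{\hat\Gamma\xi(y)}=\sum_a\ip{\eta_a}{\xi(x)}\ip{\eta_a}{\xi(y)}$. So $U'$ is the sum over $a$ of the statistic \eqref{eq:U} on block~II with the scalar feature $\ip{\eta_a}{\xi(\cdot)}$. Each of these costs $O(N)$. Apart from the eigenvalue, the total cost is $O(N^2)$.

\end{document}
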